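# Superlinear Convergence of a Bundle Method with Reversal BFGS Updates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a proximal bundle method whose metric is updated by the reversal BFGS formula of Lemaréchal and Sagastizábal. For a convex function with a locally Lipschitzian gradient and quadratic growth at a unique minimizer, they proved q-superlinear convergence with scalar metrics and exact proximal points, and left the full-matrix case open. We settle this case under the same assumptions on the function, halving the matrix whenever a curvature test fails. Our result covers an implementable method, and gives a sharp summability bound for the error ratios of the descent-steps. For strongly convex functions, we obtain r-superlinear convergence of the descent-steps without differentiability. Finally, we show that the original full-matrix method, whose update uses black-box subgradients, can converge to a nonoptimal point of a nonsmooth convex function.

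**Key words.** BFGS formula, bundle methods, convex optimization, proximal point, superlinear convergence, variable metric.

**AMS Subject Classification.** Primary: 65K05. Secondary: 90C25, 90C53.

## 1 Introduction

Let $f:\mathbb R^N\to\mathbb R$ be convex, and suppose that a black box returns $f(x)$ and one subgradient $g(x)$ at any requested point. The maximum of the linearizations collected so far is a model $\check f\le f$. From a center $x_n$ and a positive definite matrix $M_n$, a proximal bundle method computes the candidate

$$y=\operatorname{argmin}_z\big[\check f(z)+\tfrac12\langle M_n(z-x_n),z-x_n\rangle\big].\tag{1}$$

Either $y$ becomes the next center (a descent-step), or it only serves to enrich the model (a null-step).

Lemaréchal and Sagastizábal [LS94] proposed to let $M_n$ learn the curvature of the Moreau-Yosida regularization of $f$. A subgradient $g$ at $x$ is the gradient, at $x+M^{-1}g$, of the regularization associated with $M$. A move $s$ and a difference of subgradients $v$ therefore give a secant pair $(u,v)$ for this regularization. The result is the *reversal BFGS formula*

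$$M_+=M-\frac{Muu^\top M}{\langle Mu,u\rangle}+\frac{vv^\top}{\langle u,v\rangle},\qquad u:=s+M^{-1}v.\tag{2}$$

For infinitely many descent-steps, the two convergence theorems of [LS94] concern the scalar variant $M_n=\mu_n\mathrm I$.

- Their Theorem 12 says that the centers form a minimizing sequence. Whether this holds with BFGS updates is left open.
- Their Theorem 14 gives q-superlinear convergence in the ideal case $\check f=f$. It assumes that $\nabla f$ is locally Lipschitzian and that, for some $\bar x$ and $\alpha>0$,
$$f(x)\ge f(\bar x)+\alpha|x-\bar x|^2\quad\text{for all }x.\tag{3}$$
The authors call for an extension to BFGS updates, and question the need for smoothness.

The sequel [LS97] has global and local results for conceptual reversal methods, but none for their implementable versions. To our knowledge, the available superlinear results cover the scalar and symmetric rank-one formulae, for which $M_{n+1}\preceq M_n$. Formula (2) has no such monotonicity. In particular, the classical argument of [Roc76], where the penalty tends to 0, is not available.

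Other methods apply quasi-Newton techniques to a fixed regularization [MSQ98], [CF99], [BQ00]; see also [BGLS95]. Their superlinear convergence rests on second-order regularity at the solution. Explicit superlinear rates for ordinary BFGS, such as those of [RN22], likewise use a Hessian.

Our algorithm uses (2) with aggregate subgradients, and halves the matrix when a curvature test fails. For $\check f=f$ differentiable, it is the algorithm of Theorem 14 of [LS94] with BFGS updates, except when $v=0$, where (2) is undefined. With $n$ counting descent-steps, we prove the following.

(i) If $\nabla f$ is locally Lipschitzian and (3) holds, the ratios $r_n:=|x_{n+1}-\bar x|/|x_n-\bar x|$ satisfy $\sum_n r_n^{1+\gamma}\le C/\gamma$ for all $\gamma\in\,]0,1]$. Thus convergence is q-superlinear. The order $1/\gamma$ is best possible.

(ii) If $f$ is strongly convex, differentiable or not, then $f(x_n)-\min f\le[(N+o(1))(\log n)/n]^n$.

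(iii) Theorem 12 of [LS94] does not extend to BFGS updates. With black-box subgradients in (2), the method of that paper can fail on a nonsmooth function satisfying (3).

Results (i) and (ii) hold for cutting-plane models as well as for $\check f=f$. Their proofs descend from the trace and determinant arguments of [Pow76], [BN89], and we pass from sums to rates by the arithmetic-geometric mean inequality, as in [RN22]. The additional tool for (i) is the potential $\operatorname{tr}M^\gamma$ with $\gamma$ small. The closest result to (iii) is Xie's self-similar example [Xie26], in which ordinary BFGS with a line-search fails on a polyhedral function. That method has different steps and different secant pairs.

We examine a single update in §2 and state the algorithm in §3. Results (i) and (ii) are proved in §4, and (iii) in §5. Some practical comments make up §6.

## 2 Preliminary Results on the Update

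For a positive semidefinite $A$, we write $\langle x,y\rangle_A:=\langle Ax,y\rangle$ and $|x|_A^2:=\langle Ax,x\rangle$. Throughout this section, $M$ is positive definite, $W:=M^{-1}$, and $s,v$ are nonzero vectors with $\langle s,v\rangle\ge0$. We set

$$a:=|v|_W^2,\qquad b:=\langle s,v\rangle,\qquad c:=|s|_M^2,$$

$$T:=a+b,\qquad p:=a+2b+c,\qquad \beta:=\frac{b+c}{p}=1-\frac Tp\in\,]0,1[.$$

We also set $g_+:=-Ms$ and $g:=g_+-v=-Mu$. Then $|g|_W^2=p$, $|g_+|_W^2=c$, $\langle g,v\rangle_W=-T$, and (2) reads

$$M_+=M-\frac{gg^\top}{p}+\frac{vv^\top}{T}.\tag{4}$$

**Lemma 1.** *The matrix $M_+$ is positive definite, $\det M_+=(1-\beta)\det M$, and its inverse is*

$$W_+=W+\frac{su^\top+us^\top}{T}-\frac{b\,uu^\top}{T^2}.\tag{5}$$

*If $b>0$, then $W_+\preceq W+ss^\top/b$. Moreover,*

$$c\le|g_+|_{W_+}^2\le\frac{1+\beta}{1-\beta}\,c.\tag{6}$$

*Proof.* The first three assertions are the usual properties of the BFGS formula, since $\langle u,v\rangle=T>0$, $\langle Mu,u\rangle=p$ and $u-Wv=s$. For $b>0$, (5) gives $W+ss^\top/b-W_+=bzz^\top$ with $z=s/b-u/T$. It also gives

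$$|g_+|^2_{W_+}=c+\frac{2c(b+c)}T-\frac{b(b+c)^2}{T^2}.$$

Dropping the last term yields the upper bound in (6). For the lower bound, $b^2\le ac$ implies $b(b+c)\le cT$. □

The next result shows that the decrease of the determinant survives a small shift of the spectrum, whatever the conditioning of $M$.

**Lemma 2.** *For all $t>0$,*

$$D(t):=\frac{\det(M_++t\mathrm I)}{\det(M+t\mathrm I)}\le1-\beta+2\sqrt{t|s|^2/p}.$$

*Proof.* Set $R:=(M+t\mathrm I)^{-1}$ and $S:=W-R$. Diagonalizing $M$ shows that $0\preceq S\preceq W$ and $MSM\preceq t\mathrm I$. The determinant formula for the rank-two correction (4) gives

$$\begin{aligned}pT\,D(t)&=(p-|g|_R^2)(T+|v|_R^2)+\langle g,v\rangle_R^2\\&=|g|_S^2\,(T+a-|v|_S^2)+(T+\langle g,v\rangle_S)^2\\&\le T^2+2T\langle g,g+v\rangle_S.\end{aligned}$$

In the last line we used $a\le T$ and $\langle g,v\rangle_S^2\le|g|_S^2|v|_S^2$. To conclude, note that $|g|_S^2\le p$ and $|g+v|_S^2=|Ms|_S^2\le t|s|^2$. □

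We now average over the shift. For $\gamma\in\,]0,1/2]$, define

$$\Psi(M):=\int_0^\infty\log\det(\mathrm I+M/t)\,t^{\gamma-1}\,dt=\frac{\pi}{\gamma\sin\pi\gamma}\operatorname{tr}M^\gamma.$$

The equality follows, eigenvalue by eigenvalue, from an integration by parts and the formula $\int_0^\infty t^{\gamma-1}(1+t)^{-1}dt=\pi/\sin\pi\gamma$. In particular,

$$\gamma^{-2}\operatorname{tr}M^\gamma\le\Psi(M)\le2\gamma^{-2}\operatorname{tr}M^\gamma.\tag{7}$$

The variation of $\Psi$ will be expressed through

$$q:=\frac{|g|^2}{p},\qquad\xi:=\frac{|g_+|^2}{c},\qquad w:=\max\{\beta,\min(1,\xi)\}.$$

Because $c=-\langle g_+,s\rangle\le|g_+||s|$, we have

$$|g_+|\le\xi|s|.\tag{8}$$

**Proposition 3.** *Assume that $|s|\le K|g|$ and $|v|^2\le Lb$, with $K,L\ge1$. Set $C_1:=6KL$. Then*

$$q\le2\beta\max(L,\xi),\tag{9}$$

$$\operatorname{tr}M_+-\operatorname{tr}M\le\min\{C_1\beta w,\ L-q\},\tag{10}$$

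$$\Psi(M_+)-\Psi(M)\le-\Big(\frac1\gamma-2C_1\Big)\beta w^\gamma+4K\sqrt q\,w^{\gamma+1/2}.\tag{11}$$

*Proof.* Inequality (9) comes from $|g|^2\le2|v|^2+2|g_+|^2\le2Lb+2\xi c$. The bound $L-q$ in (10) comes from (4) and $b\le T$. The other bound in (10) is a special case of

$$\operatorname{tr}A(M_+-M)\le C_1\beta w\qquad\text{whenever }0\preceq A\preceq\mathrm I.\tag{12}$$

To prove (12), write its left-hand side as

$$\beta\,\frac{|v|_A^2}{T}+\frac{|v|_A^2-|g|_A^2}{p}.$$

Since $\beta\ge b/(a+2b)\ge b/(2T)$, the first term is at most $2L\beta^2\le 2L\beta w$.

We claim that the numerator of the second term is at most $4Kw|v|^2$. This is clear if $K\xi>1/2$, for then $4Kw\ge1$. Otherwise $\xi\le w$, and (8) gives $|g_+|\le K\xi|g|\le|g|/2$. Hence $|g|\le2|v|$ and

$$|v|_A^2-|g|_A^2=2\langle v,g_+\rangle_A-|g_+|_A^2\le2|v||g_+|\le4K\xi|v|^2.$$

The claim is proved, and (12) follows because $|v|^2/p\le L\beta$.

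Finally, $\Psi(M_+)-\Psi(M)=\int_0^\infty t^{\gamma-1}\log D(t)\,dt$. We have two bounds for the integrand:

$$\log D(t)\le-\beta+2K\sqrt{tq},\qquad\log D(t)\le\operatorname{tr}\big[(M+t\mathrm I)^{-1}(M_+-M)\big]\le\frac{C_1\beta w}{t}.$$

The first follows from Lemma 2, and the second from the concavity of $\log\det$ and (12). Using the first on $]0,w]$ and the second on $[w,\infty[$ gives (11). □

## 3 Statement of the Algorithm

From now on, $W_n:=M_n^{-1}$, and $\Lambda_n$ is the largest eigenvalue of $M_n$. For $n\ge1$, the vector $g_n$ below is an aggregate subgradient, to be distinguished from the black-box answer $g(x_n)$.

**Algorithm 4.**

*Step 0 (Start).* Choose $x_0$ and $\eta\in\,]0,1/2]$. Set $g_0=g(x_0)$, $\varepsilon_0=0$, $M_0=\mathrm I$, $n=0$. Let $\check f$ be the linearization at $x_0$.

*Step 1 (Candidate).* If $g_n=0$, stop. Otherwise compute $y$ from (1), and set $G:=M_n(x_n-y)$ and $\varepsilon:=f(y)-\check f(y)$. Then append the linearization at $y$ to $\check f$.

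*Step 2 (Null-step).* If $\varepsilon>\eta\min\{|G|^2,|G|_{W_n}^2\}$, go to Step 1.

*Step 3 (Descent-step).* Set $(x_{n+1},g_{n+1},\varepsilon_{n+1}):=(y,G,\varepsilon)$ and

$$s_n:=x_{n+1}-x_n,\qquad v_n:=g_{n+1}-g_n,\qquad b_n:=\langle s_n,v_n\rangle.$$

If $v_n\ne0$ and $b_n\ge\varepsilon_n+\varepsilon_{n+1}$, compute $M_{n+1}$ from $(M_n,s_n,v_n)$ by (2); this is a *BFGS iteration*. Otherwise set $M_{n+1}=M_n/2$; this is a *halving*. Increase $n$ and go to Step 1. □

Differences of aggregate subgradients were already considered in [LS97], and a test of the same kind as Step 2 appears in [CF99].

Our results also apply to the *ideal version*, where $\check f=f$ throughout. It has $\varepsilon_n\equiv0$, makes no null-step, and halves the matrix only when $v_n=0$.

Since $G\in\partial\check f(y)$ and $\check f\le f$, we have for all $n$

$$f(z)\ge f(x_n)+\langle g_n,z-x_n\rangle-\varepsilon_n\quad\text{for all }z,\qquad\varepsilon_n\le\eta|g_n|^2.\tag{13}$$

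The case of finitely many descent-steps is handled by a classical argument (see [CL93]).

**Proposition 5.** *If the algorithm generates a last center $x_n$, this center minimizes $f$.*

*Proof.* If the algorithm stops, use (13). Otherwise it makes infinitely many null-steps at $x_n$. The model contains the linearization at $x_n$, so every candidate satisfies $\langle g(x_n),y-x_n\rangle+\frac12|y-x_n|^2_{M_n}\le0$. The candidates are therefore bounded.

If $y'$ is an earlier candidate than $y$, the error at $y$ satisfies $\varepsilon\le f(y)-f(y')-\langle g(y'),y-y'\rangle$. Thus $\varepsilon\to0$ along a convergent subsequence of candidates. Along it, Step 2 forces $G\to0$, hence $y\to x_n$. Pass to the limit in $f(z)\ge f(y)+\langle G,z-y\rangle-\varepsilon$. □

Until the end of §4, we assume that $\{x_n\}$ is infinite, so that all $g_n$ and $s_n$ are nonzero. For both types of iteration we set

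$$p_n:=|g_n|^2_{W_n},\qquad c_n:=|g_{n+1}|^2_{W_n},\qquad q_n:=\frac{|g_n|^2}{p_n},\qquad\xi_n:=\frac{|g_{n+1}|^2}{c_n}.$$

At a BFGS iteration this agrees with §2, and we write $\beta_n$ for the corresponding $\beta$. At every iteration, $q_n\le\Lambda_n$, $\xi_n\le\Lambda_n$, and (8) holds.

**Lemma 6.** *Assume (3), and set $\Delta_n:=f(x_n)-f(\bar x)$ and $K:=2+2/\alpha$. Then*

$$\Delta_{n+1}\le\Delta_n-\tfrac12c_n,\qquad\Delta_n\le\tfrac K2|g_n|^2,\qquad|s_n|\le K|g_n|,\qquad\Delta_{n+1}\le K^2\xi_n^2\Delta_n.$$

*Proof.* For the first inequality, write (13) at index $n+1$ with $z=x_n$, and use $\varepsilon_{n+1}\le c_n/2$. For the second, take $z=\bar x$:

$$\Delta_n\le|g_n|\sqrt{\Delta_n/\alpha}+\tfrac12|g_n|^2\le\tfrac12\Delta_n+\tfrac12(1+1/\alpha)|g_n|^2.$$

It follows that $2\sqrt{\Delta_n/\alpha}\le K|g_n|$. By (3) and $\Delta_{n+1}\le\Delta_n$, we also have $|s_n|\le2\sqrt{\Delta_n/\alpha}$, which proves the third inequality. The fourth comes from (8):

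$$2\sqrt{\Delta_{n+1}/\alpha}\le K|g_{n+1}|\le K\xi_n|s_n|\le2K\xi_n\sqrt{\Delta_n/\alpha}.\qquad\square$$

In particular, $\Delta_n$ decreases strictly, so $x_n\ne\bar x$ for all $n$.

## 4 Superlinear Convergence

### 4.1 Functions with a Lipschitzian Gradient

**Theorem 7.** *Let $f$ be convex, satisfy (3), and have a locally Lipschitzian gradient. Let Algorithm 4, or its ideal version, generate an infinite sequence $\{x_n\}$. There is a constant $C$, depending only on $f$ and $x_0$, such that*

$$\sum_{n=0}^\infty\left(\frac{|x_{n+1}-\bar x|}{|x_n-\bar x|}\right)^{1+\gamma}\le\frac C\gamma\qquad\text{for all }\gamma\in\,]0,1].\tag{14}$$

*Consequently, $x_n\to\bar x$ and $f(x_n)\to f(\bar x)$ q-superlinearly, and*

$$|x_n-\bar x|\le\Big(\frac{3C\log n}{n}\Big)^n|x_0-\bar x|\qquad\text{for }n\ge3.\tag{15}$$

*Proof.* We proceed in four stages.

*(a) The assumptions of Proposition 3.* Let $X$ be the set of points at distance at most 1 from the level set $\{f\le f(x_0)\}$. It is compact and convex. By Lemma 6, $\varepsilon_{n+1}\le c_n/2\le\Delta_0$. Taking $z=x_n+g_n/|g_n|$ in (13) then gives

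$$|g_n|\le\Gamma:=\max_Xf-f(\bar x)+\Delta_0.$$

Let $L_0\ge\max(1,\Gamma)$ be a Lipschitz constant of $\nabla f$ on $X$. Set $d:=v_n/(2L_0)$, so that $|d|\le1$. Add the following three instances of (13):

$$\begin{aligned}f(x_n+d)&\ge f(x_{n+1})+\langle g_{n+1},d-s_n\rangle-\varepsilon_{n+1},\\f(x_{n+1})&\ge f(x_n)+\langle g_n,s_n\rangle-\varepsilon_n,\\f(x_n-d)&\ge f(x_n)-\langle g_n,d\rangle-\varepsilon_n.\end{aligned}$$

Since $f(x_n+d)+f(x_n-d)-2f(x_n)\le L_0|d|^2$, we obtain

$$|v_n|^2\le4L_0(b_n+2\varepsilon_n+\varepsilon_{n+1}).\tag{16}$$

Proposition 3 therefore applies at each BFGS iteration, with $L:=12L_0$ and the constant $K$ of Lemma 6.

*(b) Inequalities valid at every iteration.* At a halving, define $\beta_n:=\min(1,\Lambda_n)$. For all $n$, set

$$w_n:=\max\{\beta_n,\min(1,\xi_n)\},\qquad\bar q_n:=\min(1,q_n),$$

and let $\chi_n$ be 1 if $q_n\ge2L$, and 0 otherwise. Fix $\gamma\in\,]0,1/2]$. We claim that

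$$\operatorname{tr}M_{n+1}-\operatorname{tr}M_n\le C_1\beta_nw_n-\tfrac12\chi_nq_n,\tag{17}$$

$$\Psi(M_{n+1})-\Psi(M_n)\le-\Big(\frac1{2\gamma}-2C_1\Big)\beta_nw_n^\gamma+4K\sqrt{q_n}\,w_n^{\gamma+1/2},\tag{18}$$

$$\bar q_n\le12L\beta_n+\chi_{n+1},\qquad w_n\le2\beta_n+3\bar q_{n+1}.\tag{19}$$

Consider first a BFGS iteration. Then (17) and (18) follow from (10) and (11), and (19) is trivial if $\beta_n>1/2$. If $\beta_n\le1/2$, (6) gives $p_{n+1}\le3c_n$, that is, $\xi_n\le3q_{n+1}$. This proves the second inequality of (19). The first is trivial if $\chi_{n+1}=1$; otherwise $\xi_n\le6L$, and it follows from (9).

Consider now a halving. Then $\bar q_n\le\beta_n=w_n$, which gives (19). The trace decreases by at least $\Lambda_n/2\ge q_n/2$, which gives (17). By (7) and $1-2^{-\gamma}\ge\gamma/2$, the potential $\Psi$ decreases by at least $\Lambda_n^\gamma/(2\gamma)\ge\beta_nw_n^\gamma/(2\gamma)$, which gives (18).

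*(c) Summation.* Fix an integer $\bar n$, let all sums run over $0\le n<\bar n$, and set $B:=\sum\beta_nw_n^\gamma$. The symbol $\lesssim$ will hide factors depending only on $K$, $L$ and $N$; they are independent of $\gamma$ and $\bar n$.

Since $\beta_n\le w_n\le1$, both $\sum\beta_nw_n$ and $\sum\beta_n^{1+\gamma}$ are at most $B$. Summing (17) gives

$$\sum\chi_n\le\sum\chi_nq_n\le2N+2C_1B.$$

Raise the two inequalities (19) to the power $1+\gamma$ and sum them in turn. A shift of index costs at most 1 in a sum of terms bounded by 1, so

$$\sum\bar q_n^{1+\gamma}\lesssim1+B,\qquad\sum w_n^{1+\gamma}\lesssim1+B.\tag{20}$$

When $\chi_n=0$ we have $q_n\le2L\bar q_n$. Hence, for all $n$,

$$\sqrt{q_n}\,w_n^{\gamma+1/2}\le\chi_nq_n+\sqrt{2L}\,\big(\bar q_n^{1+\gamma}+w_n^{1+\gamma}\big).$$

Now sum (18), using $\Psi\ge0$ and $\Psi(\mathrm I)\le2N/\gamma^2$. For some $C_2\ge1$ depending only on $K$, $L$ and $N$, we get

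$$\frac B{2\gamma}\le\frac{2N}{\gamma^2}+C_2(1+B).$$

If $\gamma\le\gamma_0:=1/(4C_2)$, this implies $B\le8N/\gamma+1$. Letting $\bar n\to\infty$ in (20), we obtain

$$\sum_{n=0}^\infty w_n^{1+\gamma}\lesssim\frac1\gamma.\tag{21}$$

Because $w_n\le1$, this estimate extends to $\gamma\in[\gamma_0,1]$ at the price of a factor $1/\gamma_0$.

*(d) Conclusion.* Lemma 6 gives $\Delta_{n+1}\le K^2w_n^2\Delta_n$. Furthermore,

$$\alpha|x_n-\bar x|^2\le\Delta_n\le\tfrac12L_0|x_n-\bar x|^2.$$

The ratios $r_n$ in (14) thus satisfy $r_n\le K\sqrt{L_0/(2\alpha)}\,w_n$. So (21) yields (14), with some $C\ge1$, and both q-superlinear properties.

Finally, for $n\ge3$ and $\gamma=1/\log n$, Hölder's inequality gives $\sum_{i<n}r_i\le n^\gamma C/\gamma\le3C\log n$. The arithmetic-geometric mean inequality turns this into (15). □

**Remark 8.** Estimate (14) is sharp. Apply the ideal version to $f(x)=x^2/2$ on $\mathbb R$, with $x_0\ne0$. Then $W_n=n+1$ and $r_n=1/(n+2)$. The sum in (14) is at least $1/(2\gamma)$, and it diverges for $\gamma=0$. □

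### 4.2 Strongly Convex Functions

Without smoothness, (16) is lost. Strong convexity provides a substitute, by limiting the growth of $W_n$.

**Theorem 9.** *Assume that $f-\frac\sigma2|\cdot|^2$ is convex for some $\sigma>0$. If Algorithm 4, or its ideal version, generates an infinite sequence $\{x_n\}$, then*

$$\limsup_{n\to\infty}\ \frac n{\log n}\,\big[f(x_n)-\min f\big]^{1/n}\le N.$$

*Proof.* Condition (3) holds with $\alpha=\sigma/2$, so Lemma 6 applies.

Write (13) at indices $i$ and $i+1$, with $z=(x_i+x_{i+1})/2$. Comparing with $2f(z)\le f(x_i)+f(x_{i+1})-\sigma|s_i|^2/4$, we find

$$\sigma|s_i|^2\le2b_i+4(\varepsilon_i+\varepsilon_{i+1}).\tag{22}$$

At a BFGS iteration, the right-hand side is at most $6b_i$. Lemma 1 and $c_i\le\beta_ip_i$ then give

$$\operatorname{tr}W_{i+1}\le\operatorname{tr}W_i+\frac6\sigma,\qquad p_{i+1}\le\beta_i\,\frac{1+\beta_i}{1-\beta_i}\,p_i.\tag{23}$$

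At a halving, $p_{i+1}=2c_i$. Together with (6), this shows that $c_i\le p_{i+1}$ at every iteration, hence $\varepsilon_i\le p_i/2$ for all $i$. From (13) we have $b_i\ge-\varepsilon_i-\varepsilon_{i+1}\ge-(p_i+c_i)/2$, while $b_i+c_i=\langle g_i,g_{i+1}\rangle_{W_i}\le\sqrt{p_ic_i}$. Thus $c_i\le2\sqrt{p_ic_i}+p_i$, which implies $c_i\le6p_i$. Consequently,

$$p_{i+1}\le12p_i\quad\text{at a halving}.\tag{24}$$

Now fix $n$, and set $P:=N+6n/\sigma$ and $\ell:=N\log(P/N)$. Take $n$ so large that $\ell\ge3$. For $k\le n$, let $j_k$ be the number of halvings among the iterations $0,\dots,k-1$, and let $I_k$ be the set of BFGS iterations among them. The matrix $V_k:=2^{-j_k}W_k$ satisfies

$$\operatorname{tr}V_k\le P,\qquad1\le\det V_k=\prod_{i\in I_k}(1-\beta_i)^{-1}\le(P/N)^N=\mathrm e^\ell.$$

It follows that

$$\sum_{i\in I_k}\beta_i\le\ell,\qquad\Lambda_k\le2^{-j_k}P^{N-1}.\tag{25}$$

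Set $J:=\lceil\log_2(KnP^{N-1})\rceil$. Let $k\le n$ be the first index with $j_k=J$, or $k=n$ if there is none. Set $h:=k-j_k$. The arithmetic-geometric mean inequality gives

$$\prod_{i\in I_k}\beta_i\le(\ell/h)^h\le(\ell/n)^h\,\mathrm e^{\,n-h}\le(\ell/n)^n\,n^{\,n-h},$$

where $(\ell/h)^h:=1$ if $h=0$. Since $n-h\le n-k+J$, we deduce from (23) and (24) that

$$p_k\le p_0\,(12n)^J\,\mathrm e^{2\ell}\,(\ell/n)^n\,n^{\,n-k}.$$

By Lemma 6 and (25), $\Delta_k\le KP^{N-1}p_k$. For $k\le i<n$, we have $K\xi_i\le K\Lambda_i\le1/n$, hence $\Delta_{i+1}\le\Delta_i/n^2$. Altogether,

$$\Delta_n\le Kp_0\,P^{N-1}(12n)^J\,\mathrm e^{2\ell}\,(\ell/n)^n.$$

The factor in front of $(\ell/n)^n$ is $\exp O(\log^2n)$, and $\ell/\log n\to N$. Taking $n$-th roots ends the proof. □

## 5 A Counter-Example to Global Convergence

We now consider Algorithm 5 of [LS94] with its options $(g\text{-}f)$ and (fqN), which we call the *original method*. It starts from $M_0=\mathrm I$ and uses a parameter $m\in\,]0,1[$. The candidate (1) is accepted when

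$$f(y)\le f(x_n)-m\delta,\qquad\delta:=f(x_n)-\check f(y)-\tfrac12|y-x_n|^2_{M_n}.\tag{26}$$

The matrix is then updated by (2), with $s=x_{n+1}-x_n$ and $v=g(x_{n+1})-g(x_n)$.

**Theorem 10.** *There exist a convex function $f:\mathbb R^{21}\to\mathbb R$ satisfying (3), a black box and a starting point with the following property. For every $m\in\,]0,1[$, the original method makes only descent-steps, its matrices are positive definite, and $\{x_n\}$ converges to a nonoptimal point. Moreover, each $x_{n+1}$ is the exact proximal point of $x_n$ for $f$ and $M_n$.*

*Proof.* We construct the run first, and the function afterwards. The run consists of rounds of four steps. In each round, the iterates reach a kink of $f$ and slide along it, and the updates leave them moving more slowly than before.

*(a) The run.* Set

$$\tau:=\tfrac{39}{41},\qquad\theta:=\tfrac{34}{41},\qquad\kappa:=\sqrt{(1-\tau)\theta^{20}}.$$

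Since $\theta^4<1/2$, we have $\theta^{20}<1/32<1-\tau$, and therefore

$$\theta^{20}<\kappa<1-\tau.\tag{27}$$

Take an orthonormal basis $e,e_0,\dots,e_{19}$, and define recursively

$$h_j:=\sqrt{(1-\tau^2)\theta^j}\;e_j\quad(0\le j<20),\qquad\nu_j:=h_j-\tau e,\quad h_{j+20}:=\kappa\nu_j\quad(j\ge0).$$

The sequence $\{\nu_j\}$ is bounded, and

$$\langle\nu_j,e\rangle\ge-\frac{\tau}{1-\kappa}>-1.\tag{28}$$

Start from $x_0=0$ and $M_0=\mathrm I$. Round $j$ consists of the iterations $n=4j+i$ with $0\le i\le3$, for which we set

$$s_n:=-W_n(e+\lambda_i\nu_j),\qquad v_n:=(\omega_{i+1}-\omega_i)\nu_j,\qquad x_{n+1}:=x_n+s_n,$$

$$(\lambda_0,\dots,\lambda_3):=\big(0,1,\tfrac34,\tfrac12\big),\qquad(\omega_0,\dots,\omega_4):=\big(0,1,\tfrac45,\tfrac7{20},0\big).$$

The matrices are updated by (2). We prove by induction on $j$ that $e,h_j,\dots,h_{j+19}$ are $W_{4j}$-orthogonal, with

$$|e|^2_{W_{4j}}=\theta^j,\qquad|h_l|^2_{W_{4j}}=(1-\tau^2)\theta^l\quad(j\le l<j+20).$$

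This holds for $j=0$. During round $j$, the vectors $s_n$ and $u_n=s_n+W_nv_n$ lie in $W_n\operatorname{span}(e,\nu_j)$. By (5), for $j<l<j+20$, the vector $W_nh_l$ therefore stays unchanged and $\langle h_l,s_n\rangle=0$.

The remaining scalar products are given in the following table, in units of $\theta^j/41$. In each row, the three Gram entries determine the other six entries, and (5) then gives the Gram entries of the next row.

| $i$ | $\langle e,e\rangle_W$ | $\langle e,\nu_j\rangle_W$ | $\langle\nu_j,\nu_j\rangle_W$ | $\langle e,s\rangle$ | $\langle\nu_j,s\rangle$ | $\langle e,u\rangle$ | $\langle\nu_j,u\rangle$ | $b$ | $T$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | 41 | −39 | 41 | −41 | 39 | −80 | 80 | 39 | 80 |
| 1 | 84 | −80 | 80 | −4 | 0 | 12 | −16 | 0 | 16/5 |
| 2 | 54 | −60 | 80 | −9 | 0 | 18 | −36 | 0 | 81/5 |
| 3 | 34 | −40 | 80 | −14 | 0 | 0 | −28 | 0 | 49/5 |
| 4 | 34 | 0 | 80 | | | | | | |

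Since $T>0$ throughout, the matrices are positive definite. The last row shows that $e$ and $h_{j+20}$ are $W_{4j+4}$-orthogonal. Their squared norms are $\theta^{j+1}$ and $\kappa^2(1+\tau)\theta^j=(1-\tau^2)\theta^{j+20}$. This completes the induction.

*(b) Signs and sizes of the steps.* Fix an iteration $n$ of round $k$. Set $d:=-\tau\langle e,s_n\rangle\in\,]0,\theta^k]$ and $z_j:=\langle\nu_j,s_n\rangle$. From (a),

$$z_k\in\{0,d\},\qquad z_j=d\quad(k<j<k+20),\qquad z_{j+20}=d+\kappa z_j\quad(j\ge0).$$

Running this recursion forward and backward gives

$$z_j\ge0\quad\text{for }j\ge k,\qquad z_j\le0\quad\text{for }j<k.\tag{29}$$

Each of $z_0,\dots,z_{19}$ is reached in at most $k/20+1$ backward steps, so it is $O(\theta^k\kappa^{-k/20})$. As $e,\nu_0,\dots,\nu_{19}$ form a basis, $|s_n|=O\big((\theta^{20}/\kappa)^{k/20}\big)$. By (27), $\{x_n\}$ has a limit $x_\infty$.

*(c) The function.* Set $\varphi_j(x):=\langle\nu_j,x-x_{4j+1}\rangle$. The table shows that $\varphi_j(x_n)=0$ for $4j+1\le n\le4j+4$. By (29), $\varphi_j(x_n)\le0$ for all other $n$. Define

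$$f_0(x):=\langle e,x\rangle+\max\big\{0,\ \sup_j\varphi_j(x)\big\}.$$

This function is finite and convex, and $f_0(x_n)=\langle e,x_n\rangle$ decreases strictly to $f_0(x_\infty)$. By (28), the point $\bar x:=x_\infty-e$ satisfies $f_0(\bar x)<f_0(x_\infty)$. Choose $\alpha>0$ with $\alpha\sup_n|x_n-\bar x|^2<f_0(x_\infty)-f_0(\bar x)$, and set

$$f(x):=\max\big\{f_0(x),\ f_0(\bar x)+\alpha|x-\bar x|^2\big\}.$$

Then (3) holds, $f(x_n)=\langle e,x_n\rangle$ for all $n$, and $x_\infty$ is not optimal.

*(d) The method follows the run.* For $\omega\in[0,1]$, the affine function $\langle e,\cdot\rangle+\omega\varphi_j$ minorizes $f$. For $\omega=\omega_i$ it is exact at $x_{4j+i}$. The points $x_n$ being distinct, the black box may thus return $g(x_{4j+i}):=e+\omega_i\nu_j$. The successive differences of these subgradients are the $v_n$.

Suppose that the method has reached $x_n$, with $n=4j+i$. Its model contains the cut $\langle e,\cdot\rangle$, obtained at $x_0$. If $i\ge1$, it also contains $\langle e,\cdot\rangle+\varphi_j$, obtained at $x_{4j+1}$. Since $\lambda_0=0$, we have in all cases

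$$\langle e,\cdot\rangle+\lambda_i\varphi_j\le\check f\le f,\qquad\text{with equalities at }x_{n+1}.$$

So $-M_ns_n=e+\lambda_i\nu_j$ is a subgradient at $x_{n+1}$ of both $\check f$ and $f$. Hence $x_{n+1}$ is the candidate (1), as well as the exact proximal point. Finally, $\check f(x_{n+1})=f(x_{n+1})$ gives $f(x_n)-f(x_{n+1})\ge\delta\ge0$, so (26) holds. □

**Remark 11.** To cope with singular matrices, [LS94] temporarily appends the constant $f(x_n)-[f(x_{n-1})-f(x_n)]/m$ to the model. No matrix in our example is singular. Even if this safeguard is applied at every $n\ge1$, the run is unchanged for $m\le2/5$, because the table shows that each decrease of $f$ is at most $5/2$ times the preceding one. □

## 6 Comments on Implementation

(i) The halving rule is often inactive. In the ideal version with $f$ strongly convex, (22) shows that it is never used. Under the assumptions of Theorem 7, we have $|g_{n+1}|\le K\xi_n|g_n|=o(|g_n|)$, hence $|v_n|/|g_n|\to1$. By (13) and (16), only finitely many halvings then occur, provided that the version is ideal or $12\eta L_0<1$. In these cases, the superlinear convergence is produced by formula (2) alone.

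(ii) The tolerance $\eta$ is fixed, and the algorithm needs none of the constants $\alpha$, $\sigma$, $L_0$. As in [LS94], however, the rates count descent-steps. We give no bound on the number of null-steps between two of them.

(iii) Theorem 10 uses the freedom of the black box at a kink, and it does not apply to the aggregate subgradients of Algorithm 4. We have not determined whether that algorithm converges for every nonsmooth convex function satisfying only (3).
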